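# On the Approximation and Learning of Sparse MVR Chain Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The bidirected edges of a multivariate regression (MVR) chain graph are usually explained by hidden common causes, and a sparse graph is expected to give a model that is easy to describe and to learn. We determine when these expectations hold up to changing a small fraction of the variables, that is, in Hamming–Wasserstein distance. For a class of MVR chain graphs with bounded degree and boundedly many blocks, we show that four conditions are equivalent, the first three being required uniformly over all finite state spaces. Every Markov distribution is close to one generated by local hidden causes; the distributions have approximate descriptions of polynomial length; they can be learned from polynomially many samples; the bidirected parts of the graphs are hyperfinite. For binary variables, $\exp(\mathrm{poly}(1/\varepsilon))$ samples suffice for accuracy $\varepsilon$ exactly when the class is hyperfinite at a polynomial rate. On some graphs of bounded degree, constant accuracy requires exponentially many samples, even for binary variables. In contrast, on every known graph with bounded degree and boundedly many blocks, distributions that do come from hidden causes can be learned from a number of samples independent of the number of variables.

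## 1. Introduction

A main purpose of a graphical model is to make a joint distribution manageable. A Bayesian network with few parents per vertex has a short description and can be learned from polynomially many samples (Dasgupta, 1997). Multivariate regression chain graphs (MVR CGs), due to Cox and Wermuth (1993), add bidirected edges between joint responses. Javidian and Valtorta (2018) compare their Markov properties and factorize their distributions over chain components. They motivate these models by reading each bidirected edge as a hidden common cause, and they point to efficient parameterization and inference as goals.

Two difficulties stand in the way. First, a sparse graph can have a large chain component, and the factorization does not look inside it. A binary bidirected graph model has one parameter for every connected set of vertices (Drton and Richardson, 2008). The learning guarantees of Acharya et al. (2018) and Bhattacharyya et al. (2020) for hidden-variable models assume components of bounded size. Second, a distribution with the right independences need not come from hidden causes. For a bidirected graph, the Markov model and the hidden-variable model have the same dimension (Evans, 2018), but the latter can satisfy further inequalities (Fritz, 2012).

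Both difficulties concern exact representation. We ask whether they persist when a small fraction of the variables may be wrong. The corresponding distance is used for learning stationary processes by Ornstein and Weiss (1990), and for high-temperature Markov random fields with hidden vertices by Moitra et al. (2021). The closest structural result that we know is that of Spinka (2020): on a transitive amenable graph, every invariant finitely dependent process is a finitary factor of independent variables. Our upper bound for Markov models is an elementary finite counterpart of it. Most of our work concerns the converse.

For graphs with bounded degree and boundedly many blocks, the contributions of this paper are the following:

- A characterization of the classes whose Markov distributions, uniformly over all finite state spaces, have approximate explanations by local hidden causes, have short approximate descriptions, or are learnable from few samples. Each property is equivalent to hyperfiniteness (Theorem 6).
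- A sample bound for hidden-cause models on a known graph that does not depend on the number of variables or on the size of the chain components (Theorem 12).
- Exponential lower bounds at constant accuracy with a fixed number of states, and binary Markov distributions that are far from all local hidden-cause models (Theorem 18).
- For binary variables, a lower bound on every graph, and a characterization of the classes that are learnable from $\exp(\mathrm{poly}(1/\varepsilon))$ samples (Theorem 20).

One case remains open. For binary variables alone, we prove that a sample bound independent of the number of variables forces hyperfiniteness only when that bound is at most $\exp\exp(\varepsilon^{-\gamma})$, for a small absolute constant $\gamma>0$.

## 2. Definitions and Concepts

Throughout, $G$ has vertex set $V$ with $|V|=n$, every variable takes values in $[q]=\{1,\dots,q\}$ with $q\ge2$, and $0<\varepsilon<1$. We write $\log$ for the logarithm to base 2 and $\mathrm{TV}$ for total variation distance.

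**Definition 1.** A graph with directed and bidirected edges is an *MVR chain graph with at most $h$ blocks* if $V$ splits into sets $V_1,\dots,V_h$ so that every bidirected edge lies within one set and every arrow goes from some $V_i$ to some $V_j$ with $i<j$. For $d\ge3$, let $\mathcal G(d,h)$ be the class of these graphs in which every vertex meets at most $d$ edges. The graph $G_\leftrightarrow$ is obtained by deleting all arrows. Its connected components are the *chain components* of $G$.

**Definition 2.** The *Markov model* $\mathcal M(G,q)$ consists of the distributions on $[q]^V$ for which every m-separation in $G$ is a conditional independence. Positivity is not assumed.

We use three facts about this model.

- **(M1)** A distribution is Markov for a bidirected graph if and only if $X_A$ and $X_B$ are independent whenever $A$ and $B$ are disjoint and no edge joins them (Richardson, 2003; Drton and Richardson, 2008). We call such sets *non-adjacent*.
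- **(M2)** Deleting edges preserves m-separations, so $\mathcal M(G_\leftrightarrow,q)\subseteq\mathcal M(G,q)$.
- **(M3)** If $P\in\mathcal M(G,q)$ and $A$ is ancestrally closed, then $P(x_A)=\prod_T P(x_T\mid x_{pa(T)})$, where $T$ ranges over the chain components of the induced graph $G_A$ (Javidian and Valtorta, 2018). Indeed, in a topological order of these components, $pa(T)$ m-separates $T$ from the other earlier vertices.

**Definition 3.** The *Hamming–Wasserstein distance* is
$$\bar d(P,Q)=\min \frac1n\,\mathbb E\,\bigl|\{v:X_v\ne Y_v\}\bigr|,$$
where the minimum is over couplings of $X\sim P$ and $Y\sim Q$. The *sample complexity* $N^*(G,q,\varepsilon)$ is the least $N\ge1$ for which some estimator $\hat P$, given $G$ and $N$ independent samples, satisfies $\mathbb E\,\bar d(P,\hat P)\le\varepsilon$ for all $P\in\mathcal M(G,q)$. An *$\varepsilon$-cover* of a model is a finite set $\mathcal N$ of distributions such that every member of the model is within $\varepsilon$ of a member of $\mathcal N$. Estimates and members of covers need not belong to the model.

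Thus $\log|\mathcal N|$ is the length of an approximate description. Call $\varphi:[q]^V\to\mathbb R$ *Lipschitz* if changing one coordinate changes it by at most $1/n$, and write $P\varphi$ for its expectation under $P$. By Kantorovich duality, $\bar d(P,Q)$ is the maximum of $P\varphi-Q\varphi$ over Lipschitz $\varphi$.

**Definition 4.** The *fragmentation number* $s_\varepsilon(G)$ is the least $s$ such that deleting at most $\varepsilon n$ vertices from $G_\leftrightarrow$ leaves components with at most $s$ vertices each. For a class $\mathcal C$, put $s_\varepsilon(\mathcal C)=\sup_{G\in\mathcal C}s_\varepsilon(G)$. The class is *hyperfinite* (Elek, 2007) if $s_\varepsilon(\mathcal C)<\infty$ for every $\varepsilon$.

For instance, if $G_\leftrightarrow$ is planar then $s_\varepsilon(G)=O(\varepsilon^{-2})$ (Lipton and Tarjan, 1980).

**Definition 5.** A distribution is *$k$-local* if it is the law of $X_v=g_v((U_i)_{i\in I(v)})$, $v\in V$, where the hidden causes $U_i$ are independent, the $g_v$ are measurable, $|I(v)|\le k$, and each set $B_i=\{v:i\in I(v)\}$ has at most $k$ elements. The $U_i$ may have arbitrary state spaces, and the sets $I(v)$ need not follow any given graph.

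We discard causes with $B_i=\emptyset$. Note that
$$\sum_i|B_i|\le kn,\qquad \sum_i|B_i|^2\le k^2n. \tag{1}$$

**Example 1.** Let $G\in\mathcal G(d,h)$, and replace each edge $u\leftrightarrow v$ by $u\leftarrow U_{uv}\to v$. We call the observed margins of the resulting Bayesian networks the *hidden-cause model* of $G$. Counting itself, a vertex of $G$ has at most $K=(d+1)^h$ ancestors and at most $K$ descendants. Write each variable as a function of its parents and of a private noise variable, and substitute. This shows that every member of the hidden-cause model is $(d+1)K$-local.

## 3. Hyperfiniteness and MVR Chain Graphs

The following theorem says that the causal, descriptive and statistical expectations of the introduction stand or fall together.

**Theorem 6.** *For a class $\mathcal C\subseteq\mathcal G(d,h)$, the following conditions are equivalent. In (ii)–(v), the requirement is that for every $\varepsilon$ there be a $k$ for which the statement holds for all $G\in\mathcal C$ and all $q\ge2$.*

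*(i) $\mathcal C$ is hyperfinite;*

*(ii) every $P\in\mathcal M(G,q)$ is within $\varepsilon$ of a $k$-local distribution;*

*(iii) $\mathcal M(G,q)$ has an $\varepsilon$-cover $\mathcal N$ with $\log|\mathcal N|\le(nq)^k$;*

*(iv) $N^*(G,q,\varepsilon)\le q^k$;*

*(v) $N^*(G,q,\varepsilon)\le(nq)^k$.*

**Proof.** The proof, given in Appendix A, combines the results of this section and the next. ∎

### 3.1 An Upper Bound from the Factorization

**Proposition 7.** *Let $G\in\mathcal G(d,h)$, $K=(d+1)^h$, $s=s_{\varepsilon/(2K)}(G)$ and $R=s(1+sd)^h$. Every $P\in\mathcal M(G,q)$ is within $\varepsilon/2$ of an $R$-local distribution, and*
$$N^*(G,q,\varepsilon)\le\bigl\lceil 4R^2q^{(d+1)s}/\varepsilon^2\bigr\rceil\le q^{Cs}/\varepsilon^2,$$
*where $C$ depends only on $d$ and $h$.*

**Proof.** Delete a set that witnesses the value of $s$, together with its descendants. The remaining set $A$ is ancestrally closed and misses at most $\varepsilon n/2$ vertices. The chain components of $G_A$ have at most $s$ vertices. In the directed graph of these components, each has at most $(1+sd)^h$ ancestors and at most $(1+sd)^h$ descendants, counting itself.

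By (M3), we can generate $X_A$ with one independent cause per component. Setting the other variables to constants gives an $R$-local distribution within $\varepsilon/2$ of $P$.

To estimate $P$, replace each factor in (M3) by its empirical version, chosen arbitrarily at unobserved parent values, and use constants outside $A$. Couple $X\sim P$ and $\hat X\sim\hat P$ one component at a time, using a maximal coupling whenever the parent values agree. Say that $T$ *fails* if its parent values agree but $X_T\ne\hat X_T$. Given the data, this has probability at most
$$\sum_u P(X_{pa(T)}=u)\,\mathrm{TV}\bigl(P(X_T\in\cdot\mid u),\hat P(X_T\in\cdot\mid u)\bigr).$$
By the triangle inequality, this is at most twice the total variation distance between the true and empirical laws on $T\cup pa(T)$. That margin has at most $q^{(d+1)s}$ cells, so the overall probability of failure is at most $\sqrt{q^{(d+1)s}/N}$.

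Every disagreement in $A$ lies in a descendant of a failing component. Each failure therefore accounts for at most $R$ disagreements, and
$$\mathbb E\,\bar d(P,\hat P)\le\varepsilon/2+R\sqrt{q^{(d+1)s}/N}.\qquad∎$$

### 3.2 A Lower Bound for Large State Spaces

We hide an arbitrary function in every connected set of a given size. Each function value is split into additive shares, as in the non-signalling boxes of Barrett and Pironio (2005).

**Proposition 8.** *Let $G\in\mathcal G(d,h)$, $0<\delta<\varepsilon$ and $1\le s\le s_\varepsilon(G)$, with $s$ an integer. There are $c,q_1>0$, depending only on $d$, $s$ and $\delta$, such that $N^*(G,q,\varepsilon-\delta)\ge cq^s$ for all $q\ge q_1$.*

**Proof.** Let $\mathcal S$ be the family of connected sets of $s$ vertices in $G_\leftrightarrow$. A walk around a spanning tree determines such a set. Hence each vertex lies in at most $\Lambda=d^{2s}$ of them, and $|\mathcal S|\le\Lambda n$. Since $s\le s_\varepsilon(G)$, every set that meets all members of $\mathcal S$ has more than $\varepsilon n$ vertices.

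Choose an integer $\ell$ with $2^{-\ell}\le\delta/(2\Lambda)$, and let $a=\lfloor q/2^{\ell\Lambda}\rfloor$, which is positive for large $q$. Given functions $f_S:[a]^S\to\mathbb F_2^\ell$, $S\in\mathcal S$, define $P_f$ as follows. The variables $Y_v$ are independent and uniform on $[a]$. Given $Y$, and independently for each $S$, the shares $(Z_{v,S})_{v\in S}$ are uniform subject to
$$\sum_{v\in S}Z_{v,S}=f_S(Y_S). \tag{2}$$
Put $X_v=(Y_v,(Z_{v,S})_{S\ni v})$. This variable takes at most $q$ values.

Let $A$ and $B$ be non-adjacent in $G_\leftrightarrow$. If $S\not\subseteq A\cup B$, the shares of $S$ held in $A\cup B$ are jointly uniform and independent of everything else held there. If $S\subseteq A\cup B$, then $S$ lies within $A$ or within $B$, because it is connected. So $X_A$ and $X_B$ are independent, and $P_f\in\mathcal M(G,q)$ by (M1) and (M2).

Now draw all values of all $f_S$ independently and uniformly, and let $\hat P$ be any estimator based on $N$ samples from $P_f$. Let $E_S$ be the set of configurations whose restriction to $S$ satisfies (2) and has a value of $y_S$ that does not occur in the data. Then $P_f(E_S^c)\le N/a^s$. Given the data, the values of $f_S$ at unobserved arguments are still uniform, so $\mathbb E\,\hat P(E_S)\le2^{-\ell}$.

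Under any coupling of $X\sim P_f$ and $\hat X\sim\hat P$,
$$\Pr(X_S=\hat X_S)\le P_f(E_S^c)+\hat P(E_S).$$
The vertices at which $X$ and $\hat X$ differ, together with one vertex from each $S$ on which they agree, meet every member of $\mathcal S$. Therefore
$$\mathbb E\,\bar d(P_f,\hat P)>\varepsilon-\Lambda\bigl(N/a^s+2^{-\ell}\bigr).$$
The right side is at least $\varepsilon-\delta$ when $N\le\delta a^s/(2\Lambda)$. ∎

**Corollary 9.** *Let $G$ be a fixed bidirected graph, and suppose that $\varepsilon n$ is not an integer. Then $N^*(G,q,\varepsilon)=\Theta(q^{s_\varepsilon(G)})$ as $q\to\infty$.*

**Proof.** Delete at most $\lfloor\varepsilon n\rfloor$ vertices as in Definition 4, and use the product of the empirical laws of the remaining components. The expected error is at most $\lfloor\varepsilon n\rfloor/n+\frac12\sqrt{q^{s_\varepsilon(G)}/N}$. For the lower bound, apply Proposition 8 at $\varepsilon+\delta$, with $\delta$ so small that $s_{\varepsilon+\delta}(G)=s_\varepsilon(G)$. ∎

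## 4. Hidden Common Causes in MVR Chain Graphs

In this section we show that hidden-cause models are learnable whether or not the graphs are hyperfinite. Rosset et al. (2018) replace hidden variables, one at a time, by finite ones while preserving the distribution exactly. Their bound on the number of states is exponential in $n$. We follow the same scheme, but use random subsampling in the manner of Newman (1991).

**Lemma 10.** *Let $\delta>0$ and $r=\lceil(kq^k/\delta)^2\rceil$. The $k$-local distributions with given sets $I(v)$ have a $\delta$-cover with $\log|\mathcal N|\le nr^k\log q$. All $k$-local distributions together have a $\delta$-cover with*
$$\log|\mathcal N|\le nr^k\log q+kn\log(kn+1).$$

**Proof.** Fix a cause $U_i$, and let $P_u$ be the law of $X$ when $U_i$ is set to $u$. Every $P_u$ has the same margin as $P$ on $V\setminus B_i$, so $0\le P_u(x)\le P(x_{V\setminus B_i})$. Draw independent copies $u_1,\dots,u_r$ of $U_i$, and put $P'=\frac1r\sum_jP_{u_j}$. Bounding the variance gives
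$$\mathbb E\,|P'(x)-P(x)|\le \frac{P(x_{V\setminus B_i})}{2\sqrt r}.$$
Summing over $x$, we find a choice of $u_1,\dots,u_r$ with $\mathrm{TV}(P,P')\le q^k/\sqrt r$.

Couple $P$ and $P'$ so that they agree outside $B_i$, and couple the conditional laws on $B_i$ maximally. This gives $\bar d(P,P')\le|B_i|q^k/(n\sqrt r)$. Moreover, $P'$ is $k$-local with the same sets $I(v)$ and with its $i$th cause uniform on $[r]$.

Treat all causes in turn. By (1), the total error is at most $kq^k/\sqrt r\le\delta$. At the end there are at most $q^{r^k}$ choices for each $g_v$. Since there are at most $kn$ causes, there are at most $(kn+1)^k$ choices for each $I(v)$. ∎

The next lemma is the minimum distance method of Yatracos (1985), applied to Lipschitz functions.

**Lemma 11.** *For every finite set $\mathcal N$ of distributions there is an estimator such that, whenever $P$ is within $\delta$ of $\mathcal N$,*
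$$\mathbb E\,\bar d(P,\hat P)\le3\delta+\kappa\sqrt{2\ln(2|\mathcal N|^2)/N}.$$
*This holds with $\kappa=1$ for every $P$, and with $\kappa=k/\sqrt n$ if $P$ is $k$-local.*

**Proof.** For each pair in $\mathcal N$, choose a Lipschitz function that attains their distance. Let $\Phi$ be the set of these functions, and let $P_N$ be the empirical law. Choose $\hat P\in\mathcal N$ to minimize $\max_{\varphi\in\Phi}|\hat P\varphi-P_N\varphi|$.

Put $\Delta=\max_{\varphi\in\Phi}|P\varphi-P_N\varphi|$, and take $Q\in\mathcal N$ within $\delta$ of $P$. Then
$$\bar d(Q,\hat P)\le2\max_{\varphi\in\Phi}|Q\varphi-P_N\varphi|\le2(\delta+\Delta),$$
so $\bar d(P,\hat P)\le3\delta+2\Delta$.

Each $P_N\varphi-P\varphi$ is sub-Gaussian with variance factor $\kappa^2/(4N)$. For $\kappa=1$, this is Hoeffding's lemma, since the range of $\varphi$ has length at most 1. For $k$-local $P$, it follows from the bounded differences inequality and (1), since changing $U_i$ changes $\varphi(X)$ by at most $|B_i|/n$. The maximal inequality for sub-Gaussian variables now gives $2\,\mathbb E\Delta\le\kappa\sqrt{2\ln(2|\Phi|)/N}$. These inequalities are in Boucheron et al. (2013, Chapters 2 and 6). ∎

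**Theorem 12.** *For every $k$ there is a $C$ such that $k$-local distributions can be learned with expected $\bar d$-error at most $\varepsilon$ from $(q/\varepsilon)^C$ samples if the sets $I(v)$ are known, and from $(q/\varepsilon)^C\log(2n)$ samples if they are not. In particular, the hidden-cause model of any known $G\in\mathcal G(d,h)$ can be learned from $(q/\varepsilon)^{C(d,h)}$ samples.*

**Proof.** Apply Lemma 11 to the covers of Lemma 10 with $\delta=\varepsilon/4$. The factor $n$ in $\log|\mathcal N|$ cancels against $\kappa^2=k^2/n$. The last claim follows from Example 1. ∎

This is a statement about sample size. We make no claim about running time.

## 5. MVR Chain Graphs with a Fixed Number of States

Proposition 8 stores a separate share for each connected set, which takes many states. With a fixed number of states, the same few bits at each vertex must serve all sets at once. We achieve this with a linear code.

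### 5.1 Codes with Connected Supports

**Definition 13.** A graph $F$ on $m\ge2$ vertices is an *$\alpha$-expander* if at least $\alpha|A|$ edges leave every vertex set $A$ with $|A|\le m/2$. Its *scale* is $\lceil\log m\rceil$. A bidirected graph $F$ *carries an $(M,D)$-simplex over $q$ states* if there are at least $M$ distributions on $[q]^{V(F)}$ such that all their mixtures are Markov for $F$, and points in the supports of two different ones differ in at least $D>0$ coordinates.

The *support* of $w\in(\mathbb F_2^t)^{V(F)}$ is $\{v:w_v\ne0\}$. The following construction uses random local checks and expurgation, in the tradition of Gallager (1963) and Tanner (1981).

**Lemma 14.** *For all $d$ and $\alpha>0$ there is a $t$ with the following property. On every $\alpha$-expander $F$ with $m$ vertices and degree at most $d$, there is a subspace $W\subseteq(\mathbb F_2^t)^{V(F)}$ of dimension at least $m/2$ in which every nonzero vector has connected support.*

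**Proof.** Choose an integer $\tau$ with $2^{\tau\alpha}\ge6d^2$. Give vertex $v$ a block of $t_v=\tau\deg(v)+1$ coordinates. At the end we pad the blocks with zeros to length $t=\tau d+1$.

For each edge $uv$, independently choose a uniformly random linear map $L_{uv}:\mathbb F_2^{t_u+t_v}\to\mathbb F_2^{2\tau}$. Let $W_0$ consist of the vectors with $L_{uv}(w_u,w_v)=0$ for every edge. Then
$$\dim W_0\ge\sum_vt_v-2\tau|E(F)|=m.$$

Call a nonzero vector of $W_0$ *bad* if its support is connected and has at most $m/2$ vertices. Fix such a set $A$. Let $\sigma$ be the sum of its degrees and $e$ the number of edges leaving it. At most $2^{\tau\sigma+|A|}$ vectors have support $A$. Exactly $(\sigma+e)/2$ edges meet $A$, so each of these vectors lies in $W_0$ with probability $2^{-\tau(\sigma+e)}$. Also $e\ge\alpha|A|$, and there are at most $md^{2j}$ connected sets of size $j$. Hence the expected number of bad vectors is at most
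$$\sum_{j\ge1}md^{2j}2^{j-\tau\alpha j}\le m\sum_{j\ge1}3^{-j}=m/2.$$

Fix maps for which there are at most $m/2$ bad vectors. For each bad vector, select one binary coordinate at which it is nonzero. Let $W$ be the subspace of $W_0$ on which all selected coordinates vanish. Then $\dim W\ge m/2$, and $W$ contains no bad vector.

Every equation defining $W$ involves one vertex or the two ends of one edge. Thus the restriction of $w\in W$ to a component of its support again lies in $W$. Each such component therefore has more than $m/2$ vertices, so there is at most one. ∎

**Lemma 15.** *For all $d$ and $\alpha>0$ there are $t$ and $\rho\in(0,1/2)$ such that every $\alpha$-expander with $m$ vertices and degree at most $d$ carries a $(2^{m/4},\rho m)$-simplex over $2^t$ states.*

**Proof.** Take $W$ from Lemma 14. Let the law of $X$ be any mixture of uniform distributions on cosets of $W^\perp$, and put $\chi(w)=\mathbb E(-1)^{\langle w,X\rangle}$. Then $\chi(w)=0$ for $w\notin W$.

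Let $A$ and $B$ be non-adjacent, and let $w$ and $w'$ be nonzero vectors supported in $A$ and $B$ respectively. The support of $w+w'$ is disconnected, so $w+w'\notin W$. Hence at least one of $w,w'$ is also outside $W$, and
$$\chi(w+w')=0=\chi(w)\chi(w').$$
The identity $\chi(w+w')=\chi(w)\chi(w')$ is trivial if $w=0$ or $w'=0$. By Fourier inversion, $X_A$ and $X_B$ are independent. So every such mixture is Markov.

Choose $\rho\in(0,1/2)$ with $H_2(\rho)+t\rho\le1/4$, where $H_2$ is binary entropy. At most $2^{m/4}$ vectors have a support of size at most $\rho m$. Each coset is therefore within distance $\rho m$ of at most $2^{m/4}$ cosets, itself included. There are at least $2^{m/2}$ cosets, so a greedy choice gives at least $2^{m/4}$ of them at pairwise distance more than $\rho m$. ∎

### 5.2 Exponential Lower Bounds

We need two lemmas of standard type: a hypercube argument for minimax lower bounds, and a recursive decomposition along sparse cuts.

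**Lemma 16.** *Suppose that $G_\leftrightarrow$ has $p$ vertex-disjoint subgraphs, each carrying an $(M,D)$-simplex over at most $q$ states. Then $N^*(G,q,\varepsilon)\ge M/4$ whenever $\varepsilon<pD/(8n)$.*

**Proof.** We may assume that $M\ge4$ and, rounding up, that $M$ is an integer. In each simplex form $L=\lfloor M/2\rfloor$ disjoint pairs of members. Select one member of every pair, independently and uniformly. For the $i$th subgraph, let $\nu_i$ be uniform on the $L$ selected indices. Let $P$ be the product of the resulting mixtures, with constants on all other vertices. By (M1) and (M2), $P\in\mathcal M(G,q)$.

Decode a configuration of the $i$th subgraph to the index of a nearest support. Let $\hat\nu_i$ be the law of this index under an estimate $\hat P$. If $x$ lies in a support and $\hat x$ decodes to a different index, then $x$ and $\hat x$ differ in at least $D/2$ coordinates. Hence
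$$n\,\bar d(P,\hat P)\ge\frac D2\sum_{i=1}^p\mathrm{TV}(\nu_i,\hat\nu_i).$$

If $N\le L/2$, at least $L/2$ pairs of each simplex do not occur in the data. Given the data, the selection in each such pair is uniform, so the pair contributes at least $1/L$ to the expected $\ell_1$ error. Thus $\mathbb E\,\mathrm{TV}(\nu_i,\hat\nu_i)\ge1/4$, and $\mathbb E\,\bar d(P,\hat P)\ge pD/(8n)>\varepsilon$. It follows that $N^*\ge(L+1)/2\ge M/4$. ∎

**Lemma 17.** *Let $J\ge0$ be an integer, and let $\alpha_j\in(0,1)$ satisfy $2\sum_{j=J+1}^{\lceil\log n\rceil}\alpha_j\le\varepsilon$. If $s_\varepsilon(G)>2^J$, then for some $j$ in this range, $G_\leftrightarrow$ contains vertex-disjoint $\alpha_j$-expanders of scale $j$ that cover at least $\alpha_jn$ vertices.*

**Proof.** Start with the single piece $V$. Suppose a piece $A$ has scale $j>J$ and does not induce an $\alpha_j$-expander. Split off a nonempty $B\subset A$ with $|B|\le|A|/2$ that has fewer than $\alpha_j|B|$ edges to $A\setminus B$, and charge $\alpha_j$ to each vertex of $B$. Repeat as long as possible.

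Since $|B|\le2^{j-1}$, a vertex is charged at most once per scale. So at most $\varepsilon n/2$ edges are cut. Each final piece has at most $2^J$ vertices or is an $\alpha_j$-expander of scale $j>J$.

If the conclusion fails, the pieces of the second kind cover at most $\varepsilon n/2$ vertices. Deleting these, and one end of every cut edge, shows that $s_\varepsilon(G)\le2^J$. This is a contradiction. ∎

**Theorem 18.**

*(a) For all $d$, $\varepsilon$ and $\beta\in(0,1]$ there are $q_0$ and $\varepsilon_0>0$ such that every $G\in\mathcal G(d,h)$ with $s_\varepsilon(G)\ge\beta n$ satisfies*
$$N^*(G,q,\varepsilon_0)\ge2^{\beta n/8-2}\qquad\text{for all }q\ge q_0.$$
*Consequently, along a sequence in $\mathcal G(d,h)$ with $n\to\infty$, we have $\log N^*(G,q,\varepsilon)=o(n)$ for all fixed $q,\varepsilon$ if and only if $s_\varepsilon(G)=o(n)$ for all fixed $\varepsilon$.*

*(b) There are constants $d_0$ and $c_0>0$, and arbitrarily large bidirected graphs $G$ of degree at most $d_0$, with*
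$$N^*(G,2,c_0)\ge2^{c_0n-2}.$$
*Each of them has a binary Markov distribution $P$ such that $\bar d(P,Q)\ge c_0-k/(2\sqrt n)$ for every $k$ and every $k$-local $Q$.*

**Proof.** (a) The bound is trivial if $s_\varepsilon(G)=1$. Otherwise choose $J$ with $2^J<s_\varepsilon(G)\le2^{J+1}$. The range in Lemma 17 has at most $\log(1/\beta)+2$ values, so we may take every $\alpha_j$ equal to $\alpha=\varepsilon/(2\log(1/\beta)+4)$. We obtain an $\alpha$-expander with $m>2^J\ge\beta n/2$ vertices. Lemmas 15 and 16 give the bound, with $q_0=2^t$ and $\varepsilon_0=\rho\beta/16$. The equivalence follows from this bound and Proposition 7.

(b) For some $\alpha_0>0$ and every large even $m$, there is a 3-regular $\alpha_0$-expander $F_m$ on $m$ vertices (Bollobás, 1988). Take $t$ and $\rho$ from Lemma 15. Form $\Gamma_m$ by replacing each vertex of $F_m$ with a clique of $t$ vertices, one for each bit, and each edge with a complete bipartite graph. Then $\Gamma_m$ has $n=tm$ vertices and degree less than $4t$.

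Non-adjacent sets in $\Gamma_m$ project to non-adjacent sets in $F_m$, and splitting symbols into bits does not decrease Hamming distance. Therefore
$$\Gamma_m\text{ carries a binary }(2^{m/4},\rho m)\text{-simplex}. \tag{3}$$
Lemma 16 gives the sample bound with $c_0=\rho/(9t)$.

Let $P$ be the equal mixture of two members of the simplex. Let $\varphi(x)$ be the Hamming distance from $x$ to the support of the first, divided by $n$. Under $P$, this Lipschitz function is 0 with probability $1/2$ and is at least $\rho/t$ otherwise. So its mean absolute deviation from any constant is at least $\rho/(2t)$. Under a $k$-local $Q$, the Efron–Stein inequality and (1) give $\mathrm{Var}\,\varphi\le k^2/(4n)$. For an optimal coupling of $X\sim P$ and $Y\sim Q$,
$$\bar d(P,Q)\ge\mathbb E|\varphi(X)-\varphi(Y)|\ge\mathbb E|\varphi(X)-Q\varphi|-\mathbb E|\varphi(Y)-Q\varphi|\ge\frac\rho{2t}-\frac k{2\sqrt n}.\qquad∎$$

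The last step is in the spirit of Lovett and Viola (2012), who show that shallow circuits cannot sample good codes. Here the distribution that cannot be sampled locally nevertheless satisfies every independence of a bounded-degree graph. Thus Lipschitz functions need not concentrate under a bounded-degree dependency graph, although sums of bounded variables do (Janson, 2004).

**Remark 19.** The bound on the number of blocks cannot be dropped from Theorem 6. Extend each vertex of $\Gamma_m$ to a directed path with $tm$ vertices. The resulting class is hyperfinite, since only $\sqrt n$ vertices meet bidirected edges. Copying each bit down its path turns (3) into $2^{m/4}$ distributions whose mixtures are Markov and whose supports are $\rho n/t$ apart. The proof of Lemma 16 shows that constant accuracy then requires $2^{\Omega(\sqrt n)}$ samples.

### 5.3 Binary Variables on General Graphs

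The simplex in (3) can be transferred to any graph that has $\Gamma_m$ as a minor. This gives a converse to Proposition 7 for binary variables. For a class $\mathcal C$, write $N^*_{\mathcal C}(\varepsilon)=\sup_{G\in\mathcal C}N^*(G,2,\varepsilon)$.

**Theorem 20.** *There are absolute constants $b,\gamma>0$, and for each $d$ a constant $c>0$, such that the following hold.*

*(a) Every $G\in\mathcal G(d,h)$ with $n\ge2$ satisfies*
$$\log N^*(G,2,\eta)\ge\eta\,s_\varepsilon(G)-1,\qquad\text{where }\eta=c\left(\frac{\varepsilon}{2\lceil\log n\rceil}\right)^{b+1}.$$

*(b) For $\mathcal C\subseteq\mathcal G(d,h)$, the function $\log N^*_{\mathcal C}(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$ if and only if $s_\varepsilon(\mathcal C)$ is.*

*(c) If $\mathcal C\subseteq\mathcal G(d,h)$ and $N^*_{\mathcal C}(\varepsilon)\le\exp\exp(\varepsilon^{-\gamma})$ for all small $\varepsilon$, then $\mathcal C$ is hyperfinite.*

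**Proof.** The proof is given in Appendix B. ∎

## Conclusion and Summary

Bounded degree alone does not make the Markov model of an MVR chain graph compact, even when a small constant fraction of the variables may be wrong. With bounded degree and boundedly many blocks, and uniformly over finite state spaces, the condition needed is hyperfiniteness. The same condition decides whether Markov distributions can be explained approximately by local hidden causes. The hidden-cause reading of bidirected edges is therefore a substantive assumption: on the graphs of Theorem 18(b), it reduces the required sample size from exponential to constant. Table 1 collects the results.

| Class in $\mathcal G(d,h)$ | Are all Markov distributions close to local ones? | Samples for the Markov model | Samples for the hidden-cause model |
|---|---|---|---|
| Hyperfinite | Yes | At most $q^{k(\varepsilon)}$ | $(q/\varepsilon)^{O(1)}$ |
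| Not hyperfinite | Not uniformly in $q$ | No bound polynomial in $n$ and $q$, for some $\varepsilon$ | $(q/\varepsilon)^{O(1)}$ |
| The graphs $\Gamma_m$, with $q=2$ | No, even for $k=o(\sqrt n)$ | $2^{\Omega(n)}$ at a constant accuracy | $(2/\varepsilon)^{O(1)}$ |

*Table 1: Approximation and learning in Hamming–Wasserstein distance.*

We do not know whether a class that is not hyperfinite can have $N^*_{\mathcal C}(\varepsilon)<\infty$ for every $\varepsilon$. By Theorem 20(c), its sample complexity would have to exceed $\exp\exp(\varepsilon^{-\gamma})$ at arbitrarily small values of $\varepsilon$.

## Appendix A. Proof of Theorem 6

Since $q\ge2$, factors that depend only on $\mathcal C$ and $\varepsilon$ can be absorbed by increasing $k$.

**(i)⇒(ii) and (i)⇒(iv):** In Proposition 7, $s$ and $R$ are bounded in terms of $\mathcal C$ and $\varepsilon$.

**(ii)⇒(iii):** Take the $k$ given by (ii) for $\varepsilon/2$. An $\varepsilon/2$-cover of all $k$-local distributions is then an $\varepsilon$-cover of $\mathcal M(G,q)$. Lemma 10 gives one with $\log|\mathcal N|$ polynomial in $n$ and $q$.

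**(iii)⇒(v):** Apply Lemma 11, with $\kappa=1$, to an $\varepsilon/4$-cover. Then $\lceil32\ln(2|\mathcal N|^2)/\varepsilon^2\rceil$ samples suffice.

**(iv)⇒(v):** This is immediate.

**(v)⇒(i):** Fix $\varepsilon$, and take the $k$ given by (v) for $\varepsilon/2$. For a fixed $G\in\mathcal C$, Proposition 8 gives $cq^{s_\varepsilon(G)}\le(nq)^k$ for all large $q$, with $c>0$ independent of $q$. Hence $s_\varepsilon(G)\le k$. ∎

## Appendix B. Proof of Theorem 20

We use the following theorem of Chuzhoy and Nimavat (2019). *There is an absolute constant $c_*$ such that, for $0<\alpha<1$, every $\alpha$-expander with $u$ vertices and degree at most $d$ contains as a minor every graph $H$ with*
$$|V(H)|+|E(H)|\le\frac{u}{c_*\log u}\left(\frac\alpha d\right)^{c_*}.$$

**Lemma 21.** *If $H$ carries a binary $(M,D)$-simplex and is a minor of $F$, then $F$ carries a binary $(M,D)$-simplex.*

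**Proof.** Let $C_v$, $v\in V(H)$, be the disjoint connected branch sets of the minor. Given $X$ on $H$, choose the bits of $X'$ on each $C_v$ uniformly subject to having parity $X_v$, independently for different $v$. Set all other bits to zero. This operation commutes with taking mixtures. It also preserves the lower bound on distances between supports, since blocks of different parity differ in some bit.

Let $X$ be Markov for $H$, and let $A,B$ be non-adjacent in $F$. A branch set not contained in $A\cup B$ contributes independent uniform bits to $A\cup B$. Every other branch set lies within $A$ or within $B$. The sets $\{v:C_v\subseteq A\}$ and $\{v:C_v\subseteq B\}$ are non-adjacent in $H$, so their variables are independent. Hence $X'_A$ and $X'_B$ are independent. ∎

**Lemma 22.** *Let $b=c_*+1$. For each $d$ there is a $c\in(0,1/2)$ with the following property. Let $G\in\mathcal G(d,h)$ and $0<\alpha<1$. Suppose that $G_\leftrightarrow$ contains vertex-disjoint $\alpha$-expanders of scale $j$ covering at least $\alpha n$ vertices. Then, for $\eta=c\alpha^b/j$,*
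$$\log N^*(G,2,\eta)\ge\eta2^j-1.$$

**Proof.** We may assume that $\eta2^j>1$. Put $y=\eta2^j/\alpha=c\alpha^{c_*}2^j/j$, so that $y>1$. By the theorem above, each expander contains as a minor every graph $H$ with $|V(H)|+|E(H)|\le(c'/c)y$, where $c'>0$ depends only on $d$.

The graph $\Gamma_m$ exists for all large even $m$ and has $O(m)$ vertices and edges. So, if $c$ is small enough, each expander has a minor $\Gamma_m$ with $m/4\ge y+2$ and $\rho m\ge9y$. By (3) and Lemma 21, each expander carries a binary $(2^{y+2},9y)$-simplex.

There are $p\ge\alpha n/2^j$ expanders, and $9py/(8n)\ge9\eta/8>\eta$. Lemma 16 gives $N^*(G,2,\eta)\ge2^y\ge2^{\eta2^j}$. ∎

We now prove the three parts by making three choices of $\alpha_j$ in Lemma 17. In each part, $\eta_j=c\alpha_j^b/j$.

**Part (a):** The claim is trivial if $s_\varepsilon(G)=1$. Otherwise choose $J$ with $2^J<s_\varepsilon(G)\le2^{J+1}$, and let $\alpha_j=\varepsilon/(2\lceil\log n\rceil)$. Lemmas 17 and 22 give a $j$ with $J<j\le\lceil\log n\rceil$ and $\log N^*(G,2,\eta_j)\ge\eta_j2^j-1$. We have $\eta_j\ge\eta$ and $2^j\ge s_\varepsilon(G)$. The claim follows because $N^*$ is nonincreasing in its last argument.

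**Part (b):** If $s_\varepsilon(\mathcal C)$ is polynomially bounded, so is $\log N^*_{\mathcal C}(\varepsilon)$, by Proposition 7.

Conversely, suppose that $\log N^*_{\mathcal C}(\varepsilon)\le\varepsilon^{-a}$ for all $\varepsilon\le1/2$, where $a>0$. Put $\theta=1/(2b(a+1))$ and $\alpha_j=2^{-\theta j}$. If the conclusion of Lemma 17 holds at scale $j$ for some $G\in\mathcal C$, then Lemma 22 gives $\eta_j2^j\le1+\eta_j^{-a}\le2\eta_j^{-a}$. This means that
$$(c/j)^{a+1}2^{j/2}\le2,$$
which fails for all $j$ larger than some $J_0$. So Lemma 17 yields $s_\varepsilon(\mathcal C)\le2^J$ whenever $J\ge J_0$ and $2\sum_{j>J}2^{-\theta j}\le\varepsilon$. The least such $J$ has $2^J=O(\varepsilon^{-1/\theta})$.

**Part (c):** Put $\gamma=1/(2b+2)$ and $\alpha_j=j^{-2}$ for $j\ge2$. Then $\eta_j=cj^{-(2b+1)}$, so $\eta_j^{-\gamma}=o(j)$. If the conclusion of Lemma 17 holds at a large scale $j$ for some $G\in\mathcal C$, then
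$$\eta_j2^j-1\le\log N^*_{\mathcal C}(\eta_j)\le2^{o(j)}.$$
This fails for all $j$ larger than some $J_0$. Since $2\sum_{j>J}j^{-2}\le2/J$, Lemma 17 yields $s_\varepsilon(\mathcal C)\le2^J$ for every integer $J\ge\max(J_0,2/\varepsilon)$. ∎
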